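# Sharp Bounds for Breakdown-Free ORTHOMIN and ORTHORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ORTHOMIN and ORTHORES are free from breakdown for every initial residual exactly when the auxiliary matrix $Z$ and the product $ZA$ are both definite. We study the cost of this requirement in exact arithmetic. For every nonsingular matrix $A$ which is nonderogatory or normal, we determine the infimum, over all such $Z$, of the worst-case ratio of the residual norm to the minimal residual norm. For normal $A$ the infimum is approached by choices for which the algorithms simplify. For nonsingular Hermitian $A$, definite or not, and $0<\varepsilon\le1$, a complex quadratic polynomial in $A$ gives a coupled two-term recurrence with ratio at most $\sqrt{1+\varepsilon^2}$ and pivots of modulus at most $(\varepsilon+\varepsilon^{-1})\|A\|$. A family of matrices of order three shows that no choice of auxiliary matrices improves this pair of bounds on the class of Hermitian matrices.

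## 1. INTRODUCTION

We consider generalized conjugate-gradient methods for the system

$$Au=b, \tag{1.1}$$

with $A$ nonsingular of order $N$. Let $r^{(n)}=b-Au^{(n)}$ and $K_n=\operatorname{span}\{r^{(0)},\dots,A^{n-1}r^{(0)}\}$. Given an auxiliary matrix $Z$, the method of Young and Jea [20] selects its iterates by

$$u^{(n)}-u^{(0)}\in K_n,\qquad (v,Zr^{(n)})=0\quad\text{for all }v\in K_n. \tag{1.2}$$

A matrix $M$ is *definite* if $(x,Mx)\ne0$ whenever $x\neq0$. Of the three standard implementations of (1.2), ORTHODIR needs only that $H=ZA$ be definite. ORTHOMIN and ORTHORES need $Z$ to be definite as well. We call $Z$ *admissible* when both $Z$ and $H$ are definite.

Faber and Manteuffel [8, 9] determined when ORTHODIR reduces to a short recurrence; see [7, 15] for later treatments. Joubert and Young [14] did the same for ORTHOMIN and ORTHORES. Given an admissible $Z$, and apart from matrices whose minimal polynomial has low degree, all three algorithms simplify exactly when

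$$(ZAZ^{-1})^*=P(A) \tag{1.3}$$

for a polynomial $P$ of the appropriate degree. Joubert and Young constructed admissible solutions of (1.3) when $A$ is similar to a normal definite matrix. Two examples of order two [14, Section 7] show that this assumption is not necessary. For the indefinite systems of [14, Section 8], however, only ORTHODIR is shown to converge.

These examples raise the question of how far ORTHOMIN and ORTHORES can be carried beyond definite matrices, and at what cost. With $Z=A^*$, ORTHODIR minimizes the residual norm for every nonsingular $A$. This $Z$ is admissible only if $A$ is definite, which is essentially the setting of Eisenstat, Elman, and Schultz [6]. We define the *loss* $L(A,Z)$ of an admissible $Z$ as the supremum, over all initial residuals and all steps, of the ratio of $\|r^{(n)}\|$ to the minimal residual norm. Let $L_*(A)$ be its infimum over admissible $Z$. Our results are as follows.

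(1) If $A$ is nonderogatory or normal, then

$$L_*(A)=\bigl(1-\mu(A)^2\bigr)^{-1/2}. \tag{1.4}$$

Here $\mu(A)$ is the least $m\ge0$ such that, for some scalar $\omega$ of modulus one,

$$\operatorname{Re}(x,\omega Ax)\ge-m\|x\|\,\|Ax\|\quad\text{for all }x. \tag{1.5}$$

For other matrices we prove that the right side of (1.4) is an upper bound. Over the complex field, for every nonsingular $A$, we have $L_*(A)=1$ if and only if the origin is not an interior point of the field of values.

(2) For normal $A$, the additional requirement (1.3) does not change $L_*(A)$. It follows that every nonsingular diagonalizable matrix has a complex admissible $Z$ satisfying (1.3). We also determine when $Z$ can be real.

(3) For Hermitian $A$ and $0<\varepsilon\le1$, the matrix

$$Z=A+i\varepsilon A^2/\|A\| \tag{1.6}$$

is admissible and reduces ORTHOMIN to the coupled two-term form of the classical conjugate-gradient method. Its loss is at most $\sqrt{1+\varepsilon^2}$. The pivots, which are the reciprocals of the step lengths, have modulus at most $(\varepsilon+\varepsilon^{-1})\|A\|$, whatever the condition number of $A$.

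(4) On the class of Hermitian matrices, no auxiliary matrices with loss at most $\sqrt{1+\varepsilon^2}$ achieve a smaller constant than $\varepsilon+\varepsilon^{-1}$. None achieve a smaller constant than $2$, whatever their loss. This holds even if $Z$ depends on $A$ arbitrarily and does not satisfy (1.3).

The usual remedies for breakdown on Hermitian indefinite systems alter the form of the recurrence. They include orthogonal factorization (Paige and Saunders [19]), double steps (Luenberger [16], Bank and Chan [4]), and switching to ORTHODIR (see Ashby, Manteuffel, and Saylor [1]). Joubert [12] studied randomized starting vectors for Lanczos methods, which make exact breakdown improbable. Meurant [18] constructed a basis which gives minimal residuals as long as these do not stagnate. With (1.6) every step has the same form, and the bounds hold for every initial residual. The bare existence of an admissible $Z$ is a question about products of accretive matrices, a subject treated by Ballantine and Johnson [3]. We know of no earlier determination of the constants in (1) and (4).

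Section 2 contains the formulas and three lemmas. The least loss is found in Section 3, and normal matrices are treated in Section 4. Upper and lower bounds for the pivots are proved in Sections 5 and 6. Section 7 gives the Hermitian algorithm and some examples.

## 2. ORTHOMIN AND ORTHORES

The field $F$ is $\mathbb R$ or $\mathbb C$. All vectors, auxiliary matrices, and scalars $\omega$ are taken over $F$, so $L_*(A)$ and $\mu(A)$ depend on $F$. We write $(x,y)=x^*y$ and $\operatorname{Re}M=(M+M^*)/2$, and we use the Euclidean vector norm and its induced matrix norm. Inequalities between Hermitian matrices refer to the semidefinite order.

By convexity of the field of values, $M$ is definite if and only if $\operatorname{Re}(\omega M)>0$ for some $\omega\in F$ with $|\omega|=1$. The principal minors of order two then show that a definite matrix satisfies

$$\bigl||m_{jk}|-|m_{kj}|\bigr|\le2|m_{jj}m_{kk}|^{1/2}. \tag{2.1}$$

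ORTHOMIN starts with $p^{(0)}=r^{(0)}$ and uses

$$u^{(n+1)}=u^{(n)}+\lambda_np^{(n)},\qquad r^{(n+1)}=r^{(n)}-\lambda_nAp^{(n)},$$

where $p^{(n)}-r^{(n)}\in K_n$ and $(v,Hp^{(n)})=0$ for $v\in K_n$. Let $d$ be the degree of the minimal polynomial of $r^{(0)}$. For admissible $Z$, the vectors $r^{(n)}$ and $p^{(n)}$ are nonzero for $n<d$, condition (1.2) holds, and $r^{(d)}=0$. ORTHORES produces the same iterates [14, 20]. The orthogonality conditions give

$$(r^{(n)},Zr^{(n)})=(p^{(n)},Zr^{(n)}),\qquad (p^{(n)},Hp^{(n)})=(r^{(n)},Hp^{(n)}), \tag{2.2}$$

and the step length is

$$\lambda_n=\frac{(r^{(n)},Zr^{(n)})}{(p^{(n)},Hp^{(n)})}. \tag{2.3}$$

Admissibility is also necessary for freedom from breakdown. If $H$ is not definite, then $\lambda_0$ is undefined for some $r^{(0)}\ne0$. If $H$ is definite but $Z$ is not, some $r^{(0)}\neq0$ gives $\lambda_0=0$, and then $p^{(1)}=0$ although $r^{(1)}\ne0$. The first step of ORTHORES divides by zero in either case.

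The numbers $1/\lambda_n$ are called the *pivots*, for the following reason. In the basis $r^{(0)},\dots,r^{(d-1)}$, the restriction of $A$ to $K_d$ is the product of a unit lower bidiagonal matrix, $\operatorname{diag}(1/\lambda_n)$, and a unit upper triangular matrix. A large pivot signals a near breakdown of the kind $\lambda_n=0$.

Let $\hat r^{(n)}$ be the vector of least norm in $r^{(0)}+AK_n$. The loss and the *growth factor* are

$$L(A,Z)=\sup\frac{\|r^{(n)}\|}{\|\hat r^{(n)}\|},\qquad G(A,Z)=\sup\frac1{|\lambda_n|\,\|A\|},$$

with both suprema taken over $r^{(0)}\neq0$ and $0\le n<d$. We put $L_*(A)=\infty$ if no admissible $Z$ exists.

Neither quantity changes if $Z$ is multiplied by a nonzero scalar or $A$ by a scalar of modulus one. We shall also use the change of variables

$$A=VKV^{-1},\qquad Z=V^{-*}Z_KV^{-1} \tag{2.4}$$

from [14, Section 7]. It preserves admissibility and the step lengths, and it multiplies the residuals for $(K,Z_K)$ by $V$.

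For an admissible $Z$ set

$$W=A^{-*}Z,\qquad\text{so that}\qquad Z=A^*W,\quad H=A^*WA.$$

Then $W$ is definite, and we define $\angle W\in[0,\pi/2)$ by

$$\cos\angle W=\min_{x\ne0}\frac{|(x,Wx)|}{\|x\|\,\|Wx\|}.$$

The inequality in the first lemma is a standard kind of estimate for oblique projections; compare Eiermann and Ernst [5]. Our lower bounds use the case of equality.

**LEMMA 2.1.** *If $Z$ is admissible, then $L(A,Z)\le\sec\angle W$. Equality holds if $A$ is nonderogatory.*

*Proof.* By (1.2), $Wr^{(n)}$ is orthogonal to $AK_n$, which contains $r^{(n)}-\hat r^{(n)}$. Hence

$$\cos\angle W\,\|r^{(n)}\|\,\|Wr^{(n)}\|\le|(r^{(n)},Wr^{(n)})|=|(\hat r^{(n)},Wr^{(n)})|\le\|\hat r^{(n)}\|\,\|Wr^{(n)}\|.$$

Now let $A$ be nonderogatory. For a dense set of $x$, the vector $e=Wx$ is cyclic for $A^*$. Fix such an $x$, and choose $r^{(0)}\ne0$ orthogonal to $A^*e,\dots,(A^*)^{N-1}e$. Then $(e,r^{(0)})\ne0$, and

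$$(e,f(A)r^{(0)})=f(0)(e,r^{(0)})$$

for every polynomial $f$ of degree less than $N$. The minimal polynomial of $r^{(0)}$ does not vanish at zero, so $d=N$. Consequently $AK_{N-1}=e^\perp$.

It follows that $Wr^{(N-1)}$ is a multiple of $e$, so $r^{(N-1)}$ is a nonzero multiple of $x$. Its orthogonal projection on the span of $e$ is $\hat r^{(N-1)}$. The ratio of the two norms is therefore $\|x\|\,\|Wx\|/|(x,Wx)|$. Taking the supremum over $x$ gives equality. ∎

The next lemma is the known minimax theorem for one minimal residual step; see Greenbaum and Gurvits [11] and Joubert [13]. We recall the argument.

**LEMMA 2.2.** *If $W$ is definite, then $\sin\angle W=\min_{c\in F}\|I-cW\|$.*

*Proof.* We have $\sin\angle W=\max_{\|x\|=1}\min_c\|x-cWx\|$, which is at most the right side. Let $E=I-cW$ have least norm, and let $\Sigma$ be the unit sphere of the eigenspace of $E^*E$ for its largest eigenvalue. The set $\{(Ex,Wx):x\in\Sigma\}$ is compact and convex. If it omitted zero, some $c'$ would make $\operatorname{Re}(Ex,c'Wx)$ positive on $\Sigma$. Then $\|E-tc'W\|<\|E\|$ for small $t>0$, a contradiction. Thus $Ex\perp Wx$ for some $x\in\Sigma$, and the distance from this $x$ to the span of $Wx$ is $\|E\|$. ∎

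For $\operatorname{Re}M>0$ we write $M^\sharp=M(\operatorname{Re}M)^{-1}M^*$. The use of this matrix to control elimination goes back to Golub and Van Loan [10] and Mathias [17].

**LEMMA 2.3.** *Let $\operatorname{Re}Z>0$ and $\operatorname{Re}H>0$. With $p=p^{(n)}$, $r=r^{(n)}$, and $n<d$,*

$$\frac{(p,(\operatorname{Re}H)p)}{(p,Z^\sharp p)}\le\frac1{|\lambda_n|}\le\frac{(r,H^\sharp r)}{(r,(\operatorname{Re}Z)r)}.$$

*Proof.* Suppose that $\operatorname{Re}M>0$ and $(y,My)=(x,My)$. The Cauchy–Schwarz inequality gives

$$|(y,My)|^2=|(M^*x,y)|^2\le(x,M^\sharp x)\,(y,(\operatorname{Re}M)y)\le(x,M^\sharp x)\,|(y,My)|.$$

Thus $(y,(\operatorname{Re}M)y)\le|(y,My)|\le(x,M^\sharp x)$. By (2.2), this applies to both the numerator and the denominator of (2.3). ∎

## 3. THE LEAST POSSIBLE LOSS

The number $\mu(A)$ defined by (1.5) lies in $[0,1]$. Over $\mathbb C$, when it is positive, it is the radius of the largest disk about the origin contained in the convex hull of the values $(x,Ax)/(\|x\|\,\|Ax\|)$. These values form the normalized numerical range of Auzinger [2].

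For a given $\omega$, (1.5) holds with some $m<1$ if and only if $\omega A$ has no negative eigenvalue. Thus $\mu(A)<1$ always holds over $\mathbb C$. Over $\mathbb R$, we have $\mu(A)=1$ exactly when $A$ has both a positive and a negative eigenvalue.

We first show that an inequality such as (1.5), which concerns one vector at a time, yields a single correcting matrix.

**LEMMA 3.1.** *Let $B$ be nonsingular, let $m\ge0$, and suppose that $\operatorname{Re}(x,Bx)\ge-m\|x\|\,\|Bx\|$ for all $x$. Then there is a matrix $E$ with $\|E\|\le m$ and $\operatorname{Re}\bigl(B^*(I+E)\bigr)\ge0$.*

*Proof.* Consider

$$f(E,X)=\operatorname{Re}\operatorname{tr}\bigl(B^*(I+E)X\bigr)$$

for $\|E\|\le m$ and for $X\ge0$ of trace one. Both sets are compact and convex, and $f$ is affine in each argument. The minimum over $X$ is the least eigenvalue of $\operatorname{Re}(B^*(I+E))$. By von Neumann's minimax theorem, it is enough to prove that $\max_Ef(E,X)\ge0$ for each $X$. By continuity we may take $X>0$.

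Let $BX=UY$ be the polar decomposition, with $U$ unitary and $Y>0$. For $E=mU$ we have

$$f(E,X)=\operatorname{Re}\operatorname{tr}(BX)+m\operatorname{tr}Y.$$

Write $X^{-1/2}YX^{-1/2}=\sum_js_jv_jv_j^*$, where the $v_j$ form an orthonormal basis and $s_j>0$. With $x_j=X^{1/2}v_j$,

$$X=\sum_jx_jx_j^*,\qquad Y=\sum_js_jx_jx_j^*,\qquad Bx_j=UYX^{-1/2}v_j=s_jUx_j.$$

Hence $\operatorname{tr}Y=\sum_j\|x_j\|\,\|Bx_j\|$, and

$$f(mU,X)=\sum_j\bigl[\operatorname{Re}(x_j,Bx_j)+m\|x_j\|\,\|Bx_j\|\bigr]\ge0.\qquad∎$$

**THEOREM 3.2.** *An admissible $Z$ exists if and only if $\mu(A)<1$. In that case*

$$\inf_{Z\ \mathrm{admissible}}\sin\angle(A^{-*}Z)=\mu(A). \tag{3.1}$$

*Consequently $L_*(A)\le(1-\mu(A)^2)^{-1/2}$, with equality if $A$ is nonderogatory.*

*Proof.* Let $Z$ be admissible. By Lemma 2.2 we may scale it so that $W=I+E$ with $\|E\|=\sin\angle W<1$. Choose $|\omega|=1$ with $\operatorname{Re}(\bar\omega Z)>0$. For $x\ne0$,

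$$0<\operatorname{Re}(\omega Ax,Wx)\le\operatorname{Re}(x,\omega Ax)+\|E\|\,\|x\|\,\|Ax\|.$$

Therefore $\mu(A)\le\sin\angle W<1$.

Conversely, let $\mu(A)<1$, and choose $\omega$ so that (1.5) holds with $m=\mu(A)$. Apply Lemma 3.1 to $B=\omega A$, and put

$$W_t=I+E+tB,\qquad Z=B^*W_t,$$

where $t>0$ and $\mu(A)+t\|A\|<1$. Then $\operatorname{Re}Z\ge tB^*B>0$. Since $\|I-W_t\|<1$, the matrix $ZA=\bar\omega A^*W_tA$ is definite too. By Lemma 2.2,

$$\sin\angle(A^{-*}Z)\le\mu(A)+t\|A\|.$$

Letting $t\to0$ proves (3.1). The last assertion follows from Lemma 2.1. ∎

The lower bound just obtained uses step $N-1$. There is also an obstruction at the first step. It applies to derogatory matrices, and to any continuous rule for choosing a nonzero step length.

**THEOREM 3.3.** *Let $F=\mathbb C$, and let the origin be an interior point of the field of values of $A$. There is a number $\nu>0$, depending only on $A$, with the following property. For every continuous nonvanishing complex function $\lambda$ on the unit sphere, some unit vector $x$ satisfies*

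$$\|x-\lambda(x)Ax\|>1,\qquad\min_c\|x-cAx\|\le\sqrt{1-\nu^2}.$$

*If $A$ is unitary, we may take $\nu$ to be the distance from the origin to the boundary of the field of values.*

*Proof.* We construct a closed curve $\Gamma$ of unit vectors along which $(x,Ax)$ avoids the origin and winds once around it. Choose three unit vectors whose values $(x,Ax)$ are the vertices of a triangle with the origin in its interior. Let $x,y$ be two of them. The unit vectors $w$ whose values lie on the line through the corresponding side are given by an equation $(w,Bw)=0$, with $B$ Hermitian.

Choose $|\kappa|=1$ with $\operatorname{Re}(x,B\kappa y)=0$. Since $x$ and $y$ are independent, the segment from $x$ to $\kappa y$ can be normalized, and it satisfies $(w,Bw)=0$. A rotation of the phase then leads from $\kappa y$ to $y$. The three paths so obtained form $\Gamma$. The image of each can be deformed to the corresponding side within a line which misses the origin, so the winding number is $\pm1$.

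Put $\nu=\min_\Gamma|(x,Ax)|/\|Ax\|$. The second inequality then holds everywhere on $\Gamma$. Since $N\ge2$, the unit sphere is simply connected, and $\lambda$ has winding number zero along $\Gamma$. Hence $\lambda(x)(x,Ax)$ has nonzero winding number and is real and negative at some point. There

$$\|x-\lambda(x)Ax\|^2=1-2\lambda(x)(x,Ax)+|\lambda(x)|^2\|Ax\|^2>1.$$

For unitary $A$, we instead join eigenvectors of consecutive eigenvalues by normalized segments. Then $(x,Ax)$ traverses the boundary of the field of values. ∎

**COROLLARY 3.4.** *Over $\mathbb C$, $L_*(A)=1$ if and only if the origin is not an interior point of the field of values of $A$.*

*Proof.* If the origin is not interior, convexity gives $\mu(A)=0$, and Theorem 3.2 applies. Otherwise use Theorem 3.3 with $\lambda(x)=(x,Zx)/(x,Hx)$. ∎

## 4. CONDITIONS FOR SIMPLIFICATION

Let $A$ be normal, and let $n(A)$ be the least degree of a polynomial $P$ with $A^*=P(A)$. An admissible $Z$ which commutes with $A$ satisfies (1.3) with this $P$. By Theorems 5.6 and 5.7 of [14], ORTHOMIN and ORTHORES then coincide with their truncated forms ORTHOMIN$(s)$ and ORTHORES$(s)$ for $s=n(A)$. In particular, $p^{(n)}$ is computed from $r^{(n)}$ and the last $s$ directions.

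Let $\chi_j$ be the eigenvalues of $A$, and put

$$\psi=\min_{\omega\in F,\ |\omega|=1}\ \max_j|\arg(\omega\chi_j)|,$$

with arguments in $(-\pi,\pi]$. Over $\mathbb C$, $2\psi$ is the opening of the smallest closed sector with vertex at the origin which contains the spectrum.

**THEOREM 4.1.** *If $A$ is normal and nonsingular, then (1.4) holds, and*

$$L_*(A)=\begin{cases}1,&\psi\le\pi/2,\\ 1/\sin\psi,&\psi>\pi/2,\end{cases} \tag{4.1}$$

*where $1/0=\infty$. The infimum is unchanged if $Z$ is restricted to polynomials in $A$ with coefficients in $F$.*

*Proof.* We first show that $\mu(A)=\max(0,-\cos\psi)$. If $m\ge0$ and $\cos\arg(\omega\chi_j)\ge-m$ for all $j$, expansion in orthonormal eigenvectors gives

$$\operatorname{Re}(x,\omega Ax)\ge-m\sum_j|\chi_j|\,|x_j|^2\ge-m\|x\|\,\|Ax\|.$$

Conversely, (1.5) implies these inequalities for the eigenvalues, as we see by substituting eigenvectors. Over $\mathbb R$, for a nonreal eigenvalue, we substitute a vector of an invariant plane on which $A$ is a multiple of a rotation. This proves the formula for $\mu(A)$, and shows that (1.4) and (4.1) agree.

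Choose an invariant subspace on which $A$ has each of its distinct eigenvalues exactly once. The restriction is normal and nonderogatory, with the same $\psi$. The orthogonal compression of an admissible $Z$ to this subspace is admissible for the restriction. It generates the same residuals as $Z$ when $r^{(0)}$ lies in the subspace. Theorem 3.2 therefore shows that $L_*(A)$ is at least the right side of (4.1).

For the upper bound we may assume that $\psi<\pi$ and, after a rotation, that the arguments $\varphi_j$ of the eigenvalues lie in $[-\psi,\psi]$. If $\psi=0$, take $Z=A$. Otherwise let

$$\max(0,\psi-\pi/2)<\theta<\min(\psi,\pi/2).$$

Let $W$ act on the eigenspace of $\chi_j$ as multiplication by $1+i\tan(\theta\varphi_j/\psi)$, and put $Z=A^*W$. By interpolation, $Z$ is a polynomial in $A$. When $F=\mathbb R$ the coefficients are real, since conjugate eigenvalues receive conjugate values.

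The matrices $Z$ and $H$ are normal. Their eigenvalues have arguments of modulus at most $\psi-\theta$ and $\theta$, respectively, and both numbers are less than $\pi/2$. Hence $Z$ is admissible. Moreover $\operatorname{Re}W=I$ and $\|W\|\le\sec\theta$, so $L(A,Z)\le\sec\theta$ by Lemma 2.1. Let $\theta$ decrease to its lower limit. ∎

In [14], Condition $\beta$ is the existence of an admissible $Z$ satisfying (1.3) for some $P$. Condition $\delta$ is the same with $P(A)=A$. We can now characterize both.

**COROLLARY 4.2.** *Let $A$ be nonsingular.*

(a) *Over $\mathbb C$, Condition $\beta$ holds if and only if $A$ is diagonalizable, and Condition $\delta$ holds if and only if $A$ is similar to a Hermitian matrix.*

(b) *For real $A$, Condition $\beta$ holds with a real $Z$ if and only if $A$ is diagonalizable over $\mathbb C$ and does not have real eigenvalues of both signs.*

*Proof.* If $H$ is definite, (1.3) implies that $A$ is diagonalizable, and that it is similar to a Hermitian matrix when $P(A)=A$; see [9] and [14, Section 7]. The restriction on signs in (b) is necessary by Theorem 3.2.

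Conversely, write $A=VKV^{-1}$ with $K$ normal. Take $K$ Hermitian for Condition $\delta$, and take $V,K$ real for (b). Theorem 4.1 supplies an admissible $Z_K$ which commutes with $K$ and is real in case (b). For $Z$ as in (2.4), we have $(ZAZ^{-1})^*=VK^*V^{-1}=P(A)$, where $K^*=P(K)$. ∎

## 5. AN AUXILIARY MATRIX WITH BOUNDED PIVOTS

We now consider $\mu(A)=0$, and construct an auxiliary matrix without using eigenvectors. After a rotation we have $\operatorname{Re}A\ge0$. Let the singular values of $A$ lie in $[\sigma_-,\sigma_+]$, where $\sigma_-=0$ is allowed. For $\varepsilon>0$ put

$$S=\frac{A^*A+\sigma_-\sigma_+I}{\sigma_-+\sigma_+},\qquad Z=A^*+\varepsilon S. \tag{5.1}$$

**THEOREM 5.1.** *Let $A$ be nonsingular with $\operatorname{Re}A\ge0$. The matrix $Z$ of (5.1) is admissible, and for every $r^{(0)}\ne0$ and $n<d$,*

$$\|r^{(n)}\|\le\sqrt{1+\varepsilon^2}\,\|\hat r^{(n)}\|,\qquad \frac{\sigma_-}{g}\le\frac1{|\lambda_n|}\le g\,\sigma_+. \tag{5.2}$$

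*Here $g=\varepsilon+\varepsilon^{-1}$ if $A$ is normal, and $g=\varepsilon+2+\varepsilon^{-1}$ in general.*

*Proof.* To a singular value $\rho$ of $A$ there corresponds the eigenvalue $s=(\rho^2+\sigma_-\sigma_+)/(\sigma_-+\sigma_+)$ of $S$. From $\sigma_-\le\rho\le\sigma_+$ we obtain

$$\max(\sigma_-,\ \rho^2/\sigma_+)\le s\le\rho. \tag{5.3}$$

We have $W=I+\varepsilon T$, where

$$T=A^{-*}S=\frac{A+\sigma_-\sigma_+A^{-*}}{\sigma_-+\sigma_+}.$$

Both $A$ and $A^{-*}$ have positive semidefinite real parts, so $\operatorname{Re}T\ge0$. By (5.3), $T^*T=S(A^*A)^{-1}S\le I$. Furthermore,

$$\operatorname{Re}Z\ge\varepsilon S\ge\frac{\varepsilon}{\sigma_+}A^*A,\qquad\operatorname{Re}H\ge A^*A, \tag{5.4}$$

so $Z$ is admissible. For a unit vector $x$ we have $\|\varepsilon x-Tx\|^2\le\varepsilon^2+1$. Hence

$$\Bigl\|I-\frac{W}{1+\varepsilon^2}\Bigr\|=\frac{\varepsilon\,\|\varepsilon I-T\|}{1+\varepsilon^2}\le\frac{\varepsilon}{\sqrt{1+\varepsilon^2}}.$$

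Lemmas 2.1 and 2.2 give the residual bound.

Next, $\operatorname{Re}W\ge I$ and $\|W\|\le1+\varepsilon$. Therefore

$$H^\sharp=A^*W^\sharp A\le(1+\varepsilon)^2A^*A,$$

and, if $\sigma_->0$,

$$Z^\sharp\le A^*W(\varepsilon S)^{-1}W^*A\le\frac{(1+\varepsilon)^2}{\varepsilon\sigma_-}A^*A.$$

With (5.4) and Lemma 2.3, these give the pivot bounds for $g=(1+\varepsilon)^2/\varepsilon$.

Finally, let $A$ be normal and $g=\varepsilon+\varepsilon^{-1}$. All the matrices in Lemma 2.3 are then diagonal in one complex orthonormal basis. For an eigenvalue $\rho e^{i\varphi}$ of $A$, put $c=\cos\varphi\ge0$ and $t=\varepsilon s/\rho\le\varepsilon$. The corresponding eigenvalues of $Z$ and $H$ are

$$z=\rho(e^{-i\varphi}+t),\qquad h=\rho^2(1+te^{i\varphi}).$$

They satisfy

$$\kappa:=\frac{\operatorname{Re}z\,\operatorname{Re}h}{|z|\,|h|}=\frac{(c+t)(1+tc)}{1+2tc+t^2}\ge\frac t{1+t^2}\ge\frac{s}{g\rho}.$$

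The first inequality reduces to $c(1+t^4)+tc^2(1+t^2)\ge0$. By (5.3),

$$\frac{|h|^2}{\operatorname{Re}h\,\operatorname{Re}z}=\frac\rho\kappa\le\frac{g\rho^2}{s}\le g\sigma_+,\qquad \frac{\operatorname{Re}h\,\operatorname{Re}z}{|z|^2}=\rho\kappa\ge\frac sg\ge\frac{\sigma_-}g.$$

Lemma 2.3 completes the proof. ∎

Suppose that $A$ is normal with $n(A)\le1$. Its eigenvalues lie on a line [8], so over $\mathbb C$ a rotation makes $\operatorname{Re}A\ge0$. The matrix (5.1) is then a polynomial in $A$ of degree at most two. Thus ORTHOMIN(1) and ORTHORES(1) satisfy (5.2), with $g=\varepsilon+\varepsilon^{-1}$, throughout this class. For $\varepsilon=1$ the loss is at most $\sqrt2$, and the moduli of the pivots lie in $[\sigma_-/2,\,2\sigma_+]$.

## 6. A LOWER BOUND FOR THE PIVOTS

We show that the upper pivot bound for normal matrices cannot be improved. In this section $F=\mathbb C$. For a matrix $M$ of order two and $v\in\mathbb C^2$, write

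$$\xi_j=\xi_j(M,v)=\bar v_j\,(Mv)_j,\qquad j=1,2.$$

With $J=\operatorname{diag}(1,-1)$ we have $(v,Mv)=\xi_1+\xi_2$ and $(Jv,Mv)=\xi_1-\xi_2$.

**LEMMA 6.1.** *Let $M$ be nonsingular of order two, with nonzero diagonal elements. There is a vector $v$ with $v_1v_2\ne0$ such that*

$$0<|\xi_1|^2=|\xi_2|^2\le|v_1v_2|^2\,|\det M|.$$

*Proof.* Take $v=(1,\zeta)^T$, so that $\xi_1=m_{11}+m_{12}\zeta$ and $\xi_2=\bar\zeta(m_{21}+m_{22}\zeta)$. For $\zeta\ne0$ these cannot both vanish. It is therefore enough to find $\zeta\neq0$ with $|\xi_1|=|\xi_2|$ and

$$|(m_{11}+m_{12}\zeta)(m_{21}+m_{22}\zeta)|\le|\zeta|\,|\det M|. \tag{6.1}$$

Suppose first that $m_{12}m_{21}=0$. By interchanging the coordinates, we may assume $m_{21}=0$. Then (6.1) reads $|m_{11}+m_{12}\zeta|\le|m_{11}|$. If $m_{12}\ne0$, this holds on the segment from $0$ to $-m_{11}/m_{12}$. If $m_{12}=0$, it holds on the whole positive axis. Along either path $|\xi_1|-|\xi_2|$ starts positive and becomes negative, and we take a zero.

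Otherwise put

$$k=\frac{m_{12}m_{21}}{m_{11}m_{22}}\notin\{0,1\},\qquad\zeta=-\frac{m_{11}}{m_{12}}\,w.$$

Then (6.1) becomes

$$|(1-w)(1-k/w)|\le|1-k|. \tag{6.2}$$

Also $\xi_1=0$ at $w=1$, and $\xi_2=0$ at $w=k$. Let $\kappa^2=k$ with $\operatorname{Re}\kappa\ge0$, so that $|1-\kappa|^2\le|1-k|$. For $0\le s\le1$, the equation $(1-w)(1-k/w)=s(1-\kappa)^2$ is equivalent to

$$w^2-\bigl[1+k-s(1-\kappa)^2\bigr]w+k=0.$$

Its two roots are nonzero, satisfy (6.2), and can be labeled as continuous functions of $s$. They are $1$ and $k$ for $s=0$, and both equal $\kappa$ for $s=1$. Together they form a path from $1$ to $k$, on which $|\xi_1|-|\xi_2|$ changes sign. ∎

**THEOREM 6.2.** *For $0<t<1$ let $A_t=\operatorname{diag}(1,-1,t)$, and let $Z_t$ be any admissible matrix for $A_t$. Then*

$$\liminf_{t\to0}G(A_t,Z_t)\ge2.$$

*If also $L(A_t,Z_t)\le\sqrt{1+\varepsilon^2}$ for all $t$, where $0<\varepsilon\le1$, then*

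$$\liminf_{t\to0}G(A_t,Z_t)\ge\varepsilon+\varepsilon^{-1}.$$

*Proof.* Put $\theta=\pi/2$ for the first assertion and $\theta=\arctan\varepsilon$ for the second. Suppose that $G(A_t,Z_t)\le g<\infty$ along a sequence $t\to0$. We shall bound $g$ from below. We omit the subscript $t$ and denote the leading block of order two of $Z$ by $Z'$.

(1) *Normalization.* For every $v\in\mathbb C^2$, the numbers $\xi_j=\xi_j(Z',v)$ satisfy

$$|\xi_1-\xi_2|\ge\cos\theta\,(|\xi_1|+|\xi_2|). \tag{6.3}$$

This is trivial for $\theta=\pi/2$. Otherwise Lemma 2.1 gives $\angle W\le\theta$, because $A$ is nonderogatory. For $x=(v_1,v_2,0)^T$ we have $(x,Wx)=\xi_1-\xi_2$ and $\|x\|\,\|Wx\|\ge|\xi_1|+|\xi_2|$, which proves (6.3).

Replace $Z$ by $DZD$, where $D$ is positive and diagonal, so that all $|z_{jj}|=1$. Since $D$ commutes with $A$, (2.4) shows that admissibility and $G$ are preserved. The loss may change, but (6.3) is preserved, because the replacement only rescales the entries of $v$.

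(2) *The matrices $Z$ are bounded.* Apply (2.1) to $Z$ and to $H=ZA$. For $j=1,2$ we find

$$|z_{j3}|\le|z_{3j}|+2,\qquad|z_{3j}|\le t|z_{j3}|+2\sqrt t.$$

Hence

$$z_{j3}=O(1),\qquad z_{3j}=O(\sqrt t). \tag{6.4}$$

The first pivot for $r^{(0)}=(v_1,v_2,0)^T$ gives

$$|(v,Z'Jv)|\le g\,|(v,Z'v)|. \tag{6.5}$$

Take $v=(1,\zeta)^T$ with $|\zeta|=1$, chosen so that $z_{12}\zeta$ and $z_{21}\bar\zeta$ point in opposite directions; any such $\zeta$ will do if one of them vanishes. By (2.1), $|(v,Z'v)|\le4$, whereas $|(v,Z'Jv)|\ge|z_{12}|+|z_{21}|-2$. Thus the remaining entries are bounded too.

Pass to a subsequence on which $Z'\to M$. The diagonal elements of $M$ have modulus one, and $M$ satisfies (6.3) and (6.5).

(3) *The limit is nonsingular.* Otherwise $M=xw^*$ with $x\ne0$ and $w_1w_2\ne0$. Then (6.5) gives $|(Jw,v)|\le g|(w,v)|$ whenever $(v,x)\ne0$, and by continuity for all $v$. This makes $Jw$ a multiple of $w$, which is impossible.

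(4) *The second pivot.* Fix $v$ with $v_1v_2\ne0$, and take

$$r=r^{(0)}=(v_1,-v_2,t^{-1/4})^T,\qquad y=Ar=(v_1,v_2,t^{3/4})^T.$$

Both $r^{(1)}$ and $p^{(1)}$ lie in $-\lambda_0y+\operatorname{span}\{r\}$, and $(r,Zr^{(1)})=(r,Hp^{(1)})=0$. Hence (2.3) gives $\lambda_1=\Delta_Z/\Delta_H$, where

$$\Delta_B=(y,By)-\frac{(y,Br)(r,By)}{(r,Br)}.$$

By (6.4),

$$(r,Zr)=t^{-1/2}z_{33}+O(t^{-1/4}),\qquad(y,Zr)=O(t^{-1/4}),\qquad(r,Zy)\to(Jv,Mv).$$

Therefore $\Delta_Z\to(v,Mv)$. Again by (6.4),

$$C:=\begin{pmatrix}(r,Hr)&(r,Hy)\\(y,Hr)&(y,Hy)\end{pmatrix}\longrightarrow X^*MJX,\qquad X=(Jv\ \ v),$$

and $|\det X|=2|v_1v_2|$. The bound $1/|\lambda_1|\le g$ says that $|\det C|\le g\,|\Delta_Z|\,|(r,Hr)|$. In the limit, with $\xi_j=\xi_j(M,v)$,

$$4|v_1v_2|^2\,|\det M|\le g\,|\xi_1+\xi_2|\,|\xi_1-\xi_2|. \tag{6.6}$$

(5) *Choice of $v$.* Take the vector given by Lemma 6.1. Since $|\xi_1|=|\xi_2|>0$, there is an angle $\varphi\in[0,\pi/2]$ with

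$$|\xi_1-\xi_2|=2|\xi_1|\cos\varphi,\qquad|\xi_1+\xi_2|=2|\xi_1|\sin\varphi.$$

By (6.3), $\varphi\le\theta$. Lemma 6.1 and (6.6) yield $1\le g\sin\varphi\cos\varphi$, so $g\ge2$. For the second assertion we have $\theta\le\pi/4$, and thus

$$g\ge\frac1{\sin\theta\cos\theta}=\varepsilon+\varepsilon^{-1}.\qquad∎$$

## 7. SPECIAL CASES

### *Hermitian Indefinite Systems*

Let $A$ be Hermitian, and apply (5.1) to $iA$. Up to a scalar factor, the result is

$$Z=A+i(\eta A^2+\tau I),\qquad\eta=\frac{\varepsilon}{\sigma_-+\sigma_+},\quad\tau=\eta\,\sigma_-\sigma_+. \tag{7.1}$$

The choice $\sigma_-=0$, $\sigma_+=\|A\|$ gives (1.6). In particular, $A+i\eta A^2$ is admissible for every $\eta>0$, so no spectral information is needed to exclude breakdown.

Since $Z$ commutes with $A$, ORTHOMIN keeps only one direction. Its coefficient is found from

$$(p^{(n)},Hr^{(n+1)})=(Ap^{(n)},Zr^{(n+1)})=-\frac{(r^{(n+1)},Zr^{(n+1)})}{\bar\lambda_n}.$$

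Carrying the vectors $s^{(n)}=Ar^{(n)}$ and $q^{(n)}=Ap^{(n)}$, we obtain

$$
\begin{aligned}
\zeta_n&=(r^{(n)},s^{(n)})+i\bigl[\eta\|s^{(n)}\|^2+\tau\|r^{(n)}\|^2\bigr],\\
h_n&=\|q^{(n)}\|^2+i\bigl[\eta(q^{(n)},Aq^{(n)})+\tau(p^{(n)},q^{(n)})\bigr],\qquad\lambda_n=\zeta_n/h_n,\\
u^{(n+1)}&=u^{(n)}+\lambda_np^{(n)},\qquad r^{(n+1)}=r^{(n)}-\lambda_nq^{(n)},\\
s^{(n+1)}&=s^{(n)}-\lambda_nAq^{(n)},\qquad\alpha_n=\zeta_{n+1}/(\bar\lambda_nh_n),\\
p^{(n+1)}&=r^{(n+1)}+\alpha_np^{(n)},\qquad q^{(n+1)}=s^{(n+1)}+\alpha_nq^{(n)}.
\end{aligned}
$$

Each step needs one multiplication by $A$. For $\eta=\tau=0$ this is the conjugate residual method. Theorems 5.1 and 6.2 show that, with $\sigma_+=\|A\|$ and $0<\varepsilon\le1$, its worst-case growth factor on Hermitian matrices is the least possible for loss $\sqrt{1+\varepsilon^2}$.

Complex arithmetic is used even when $A$ is real. This cannot be avoided with a fixed auxiliary matrix, since by Theorem 3.2 a real symmetric indefinite matrix has no real admissible $Z$. The bounds concern exact arithmetic; we have not analyzed rounding errors.

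### *Preconditioned Systems*

Let $A=Q^{-1}\hat A$, with $Q$ Hermitian positive definite and $\hat A$ Hermitian. Taking $V=Q^{-1/2}$ in (2.4) gives

$$Z=\hat A+i(\eta\hat AQ^{-1}\hat A+\tau Q),$$

where $\sigma_\pm$ now refer to $Q^{-1/2}\hat AQ^{-1/2}$. Both algorithms simplify and converge without any definiteness assumption on $\hat A$. The bounds (5.2) hold with $g=\varepsilon+\varepsilon^{-1}$, the residuals being measured and minimized in the norm $(r,Qr)^{1/2}$.

### *The Examples of Joubert and Young*

Take $\varepsilon=\sigma_-=\sigma_+=1$. For $A=\operatorname{diag}(1,-1)$, (7.1) gives $Z=(1+i)\operatorname{diag}(1,i)$. For a real rotation of the plane through a right angle, (5.1) gives $Z=A^T+I$. Up to scaling, these are the auxiliary matrices in the two counterexamples of [14, Section 7]. More generally, (5.1) gives a real two-term method for every nonsingular real skew-symmetric matrix.

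### *Matrices with Large Loss*

For the cyclic shift of order $N\ge3$ over $\mathbb C$, we have $\psi=\pi-\pi/N$. By Theorem 4.1,

$$L_*(A)=\frac1{\sin(\pi/N)}>\frac N\pi.$$

Theorem 3.3 applies with $\nu=\cos(\pi/N)$. Thus every admissible $Z$ incurs at least this ratio already at the first step, for some initial residual.

The loss can also be large when the spectrum is a single point. Over $\mathbb R$ let

$$A=\begin{pmatrix}1&2k\\0&1\end{pmatrix},\qquad k>1.$$

The largest angle between $x$ and $Ax$ is $2\arctan k$, attained at $x=(-k,1)^T$. The choice $\omega=-1$ in (1.5) requires $m=1$, so $\mu(A)=(k^2-1)/(k^2+1)$. Theorem 3.2 gives $L_*(A)=(k+k^{-1})/2$.
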